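\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dtv}[2]{\mathrm{d}_{\mathrm{TV}}(#1,#2)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\fall}[1]{n^{\underline{#1}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bDelta}{\bm{\Delta}}
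\newcommand{\bxi}{\bm{\xi}}
\newcommand{\halpha}{\widehat{\bm{\alpha}}}
\newcommand{\hchi}{\widehat{\bm{\chi}}}
\newcommand{\hQ}{\widehat{\bm{Q}}}

\title{Unentangled spectrum estimation \\ via the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why are the eigenvalues of a mixed state $\rho\in\C^{d\times d}$ cheaper to learn than the state itself?
Pelecanos, Tan, Tang, and Wright proved that unentangled measurements on
$O(d^3(\log\log d/\log d)^4/\eps^6)$ copies suffice to learn them to error~$\eps$.
We give a short, self-contained proof of this theorem.
It also yields the stronger bound $O(d^3/(\eps\log d)^4)$, first obtained by Bakshi, Singh, and Tan.

Both earlier proofs split $\rho$ into a large-eigenvalue part and a small-eigenvalue part,
and then analyze moment estimators for the small part.
We instead estimate the characteristic polynomial of the whole state, using one fixed measurement.
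The relative variance of this estimate is bounded by a geometric series,
and its logarithm gives all of the required moments at once.
\end{abstract}

\section{Introduction}

In \emph{spectrum estimation}, one receives $n$ copies of an unknown mixed state $\rho\in\C^{d\times d}$
with eigenvalues $\alpha_1\geq\cdots\geq\alpha_d$.
One must return a vector $\halpha$ which, with probability at least $99\%$, satisfies
$\dtv{\alpha}{\halpha}=\frac12\sum_a|\alpha_a-\halpha_a|\leq\eps$.
We consider \emph{unentangled} measurements, which act on one copy at a time.
Learning all of $\rho$ in this model takes $\Theta(d^3/\eps^2)$ copies~\cite{GKKT20,CHL23}.
The main theorem of Pelecanos, Tan, Tang, and Wright~\cite[Theorem 1.1]{PTTW25} is that
\begin{equation}\label{eq:pttw}
    n=O\Big(d^3\cdot\Big(\frac{\log\log d}{\log d}\Big)^4\cdot\frac{1}{\eps^6}\Big)
\end{equation}
copies suffice for the spectrum.
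This paper gives a simpler proof, in the following stronger form.

\begin{theorem}[Main result]\label{thm:main}
    For all $d\geq 2$ and $0<\eps\leq 1$, spectrum estimation can be solved by applying the uniform POVM separately to each of
    \begin{equation*}
        n=O\Big(\frac{d^3}{\eps^4\log^4 d}\Big)
    \end{equation*}
    copies of $\rho$.
\end{theorem}

\noindent
This implies \eqref{eq:pttw} for every $\eps$.
The copy bound in Theorem~\ref{thm:main} is due to Bakshi, Singh, and Tan~\cite[Theorem 1.3]{BST26};
our contribution is the algorithm and its analysis.
Like those two theorems, ours concerns the number of copies and makes no claim about running time.

\paragraph{Earlier proofs.}
The proof in~\cite{PTTW25} begins with \emph{bucketing}.
It uses an operator norm guarantee for tomography~\cite{GKKT20} to learn a projector onto the large eigenvalues,
and it shows that measuring this projector barely changes the spectrum.
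It then estimates the moments of the remaining subnormalized state,
bounding their variances through the cycle structure of products of permutations.
Finally, it applies the approximation and rounding lemmas of local moment matching~\cite{HJW18}.
The proof in~\cite{BST26} keeps the bucketing stage and switches to Chebyshev moments.
It bounds their variances using an Efron--Stein decomposition, operators representing the higher derivatives of $\sigma\mapsto\tr p(\sigma)$,
and bounds on the derivatives of Chebyshev polynomials.

\paragraph{Characteristic polynomial estimation.}
We estimate $\det(zI+\rho)$, and this simplifies the argument in two ways.
First, there is no bucketing, so we need no tomography guarantee, no analysis of disturbance, and no second round of measurements.
Second, the variance bound needs no cycle counting and no derivatives:
the monomials of a determinant are all distinct, so it is enough to add up their squared coefficients.
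Beyond textbook linear algebra and Fourier analysis, the only fact we import is the formula for the second and third moments of a Haar random vector.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} outlines the argument and its sources, and Section~\ref{sec:prelim} has preliminaries.
The three steps of the proof occupy Sections~\ref{sec:charpoly}, \ref{sec:fit}, and~\ref{sec:matching},
and Section~\ref{sec:algorithm} sets the parameters.
Section~\ref{sec:small-eps}, which is not needed for Theorem~\ref{thm:main}, recovers the other unentangled bound of~\cite{BST26}.

\section{Technical overview}\label{sec:overview}

The purpose of bucketing is to stop the large eigenvalues from drowning out the small ones in a sum such as $\tr(\rho^k)$.
In the product $\det(zI+\rho)=\prod_a(z+\alpha_a)$ this problem does not arise, provided we measure \emph{relative} error.
We show that the product can be estimated with relative variance $O(\frac1n\sum_a|z+\alpha_a|^{-2})$,
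whenever this quantity is small.

Now write $\alpha_a=\sin^2(\theta_a/2)$.
After a change of variables, the product becomes a polynomial whose roots are the points $e^{\pm\ii\theta_a}$ of the unit circle.
With $n=O(d/\eta^4)$ copies, we learn it to small relative error on the circle of radius $1-\eta$.
The Taylor coefficients of its logarithm are, up to scaling, the Chebyshev moments $\sum_a\cos(j\theta_a)$.
Reading off the $j$-th coefficient amplifies the error by $e^{O(j\eta)}$,
which we can afford for $j$ up to $m\approx\log(d)/\eta$.
These moments locate the angles to a resolution of about $1/m$,
and hence the spectrum to an error of about $\sum_a\sqrt{\alpha_a}/m\leq\sqrt d/m$.
Choosing $m=\sqrt d/\eps$ gives $n=O(d^3/(\eps\log d)^4)$.

\paragraph{Related work.}
Several of the ingredients are borrowed.
The single-copy variance bound (Proposition~\ref{prop:one-copy}) is that of Huang, Kueng, and Preskill~\cite{HKP20}.
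Our estimator is a U-statistic, and Lemma~\ref{lem:many-copies} is a form of Hoeffding's orthogonality argument~\cite{Hoe48}.
The good behavior of expected characteristic polynomials under independent rank-one updates is familiar from Marcus, Spielman, and Srivastava~\cite{MSS15}.
Bounding a random characteristic polynomial on a disk through the second moments of its minors is a known technique for matrices with independent entries;
see Bordenave, Chafa\"i, and Garc\'ia-Zelada~\cite{BCG22}.

The moment matching step (Theorem~\ref{thm:matching}) is essentially the inequality in~\cite[Section 2.1]{BST26},
and we give a direct proof of it using Jackson's kernel.
Its weights $1/j^2$ come from Musco, Musco, Rosenblatt, and Singh~\cite{MMRS24},
its use of finer resolution near zero from Han, Jiao, and Weissman~\cite{HJW18},
and its use of the integrality of eigenvalue counts from~\cite{BST26}.
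Finally, Chen, Gao, and Wang~\cite{CGW26} estimate the von Neumann entropy without bucketing, using a polynomial of high degree on all of $[0,1]$.
Their measurements are entangled, and their variance analysis relies on derivative bounds and cycle counting.

\section{Preliminaries}\label{sec:prelim}

Random variables are set in \textbf{boldface}, logarithms are natural, and $\fall{k}=n(n-1)\cdots(n-k+1)$.
A \emph{spectrum} is a probability vector in $\R^d$ with nonincreasing entries.
For a $d\times d$ matrix $A$, we write $\|A\|_2$ for its Frobenius norm and $A_S$ for its principal submatrix on $S\subseteq[d]=\{1,\ldots,d\}$.
If $D$ is diagonal, then linearity of the determinant in each row gives
\begin{equation}\label{eq:minors}
    \det(D+A)=\sum_{S\subseteq[d]}\det(A_S)\cdot\prod_{a\notin S}D_{aa},
\end{equation}
where $\det(A_\emptyset)=1$.
In particular, $e_k(A)=\sum_{|S|=k}\det(A_S)$ is the coefficient of $z^{d-k}$ in $\det(zI+A)$, so it does not depend on the basis.

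\subsection{The uniform POVM}

Let $\mathrm{d}u$ be the Haar probability measure on unit vectors in $\C^d$.
Its moments are~\cite[Proposition 6]{Har13}
\begin{equation}\label{eq:haar}
    \int\ketbra{u}^{\otimes k}\diff u=\frac{1}{d(d+1)\cdots(d+k-1)}\cdot\sum_{\pi}W_\pi,
\end{equation}
where $\pi$ ranges over the permutations of $[k]$ and $W_\pi$ permutes the tensor factors accordingly.

\begin{definition}[Uniform POVM]
    The \emph{uniform POVM} is the measurement $\{d\cdot\ketbra{u}\diff u\}$.
    Let $\ket{\bu_1},\ldots,\ket{\bu_n}$ be its outcomes on $n$ copies of $\rho$.
    They are independent, each with density $d\cdot\langle u|\rho|u\rangle$. We set
    \begin{equation*}
        \bP_i=(d+1)\cdot\ketbra{\bu_i}\qquad\text{and}\qquad\bDelta_i=\bP_i-I-\rho.
    \end{equation*}
\end{definition}

\begin{proposition}[Noise of one copy]\label{prop:one-copy}
    We have $\E\bDelta_i=0$, and $\E|\tr(A\bDelta_i)|^2\leq3\|A\|_2^2$ for all $A\in\C^{d\times d}$.
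\end{proposition}
\begin{proof}
    Equation~\eqref{eq:haar} with $k=2$ gives $\E\tr(A\bP_i)=\tr(A)+\tr(A\rho)$ for all $A$, which is the first claim.
    In the second claim, both sides are additive over the Hermitian and anti-Hermitian parts of $A$, so we may take $A$ to be Hermitian.
    Since $\tr(\bDelta_i)=0$, we may also replace $A$ by its traceless part, which does not increase $\|A\|_2$.
    Then \eqref{eq:haar} with $k=3$ gives
    \begin{equation*}
        \E[\tr(A\bDelta_i)^2]\leq\E[\tr(A\bP_i)^2]=\frac{d+1}{d+2}\cdot\big(\tr(A^2)+2\tr(A^2\rho)\big)\leq3\|A\|_2^2.\qedhere
    \end{equation*}
\end{proof}

\begin{lemma}[Noise of many copies]\label{lem:many-copies}
    Let $p=\sum_\mu p_\mu\cdot\mu$ be a polynomial in the $nd^2$ entries of $n$ matrices, regarded as distinct formal variables.
    Suppose that each monomial $\mu$ has degree at most one in each matrix. Then
    \begin{equation*}
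        \E|p(\bDelta_1,\ldots,\bDelta_n)|^2\leq\sum_\mu3^{\deg\mu}\cdot|p_\mu|^2.
    \end{equation*}
\end{lemma}
\begin{proof}
    Let $\bv_i\in\C^{1+d^2}$ consist of a $1$ followed by the entries of $\bDelta_i/\sqrt3$.
    Proposition~\ref{prop:one-copy} says that $0\preceq\E\bv_i\bv_i^\dagger\preceq I$.
    By independence, $\bv=\bv_1\otimes\cdots\otimes\bv_n$ also satisfies $\E\bv\bv^\dagger\preceq I$.
    The lemma follows because $p(\bDelta_1,\ldots,\bDelta_n)$ is a linear form in $\bv$ with coefficients $3^{(\deg\mu)/2}p_\mu$.
\end{proof}

\section{Characteristic polynomial estimation}\label{sec:charpoly}

For a spectrum $\beta$, let $\chi_\beta(z)=\prod_a(z+\beta_a)$.
Thus $\chi_\alpha(z)=\det(zI+\rho)$ is the characteristic polynomial of $\rho$, up to signs.

\begin{definition}[Characteristic polynomial estimator]\label{def:estimator}
    For $n\geq d$, let $\bM=\bP_1+\cdots+\bP_n$ and define the monic polynomial
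    \begin{equation*}
        \hchi(z)=\sum_{k=0}^d\frac{e_k(\bM)}{\fall{k}}\cdot(z-1)^{d-k}.
    \end{equation*}
\end{definition}

With $n^k$ in place of $\fall{k}$, this would be the characteristic polynomial of $\bM/n-I$,
the usual tomographic estimate of~$\rho$~\cite{Wri16,GKKT20}.
The falling factorials remove the bias.

\begin{theorem}[Relative error of the estimator]\label{thm:variance}
    Let $n\geq2d$, and let $z\in\C$ be such that $\chi_\alpha(z)\neq0$ and
    \begin{equation*}
        V(z):=\frac6n\cdot\sum_{a=1}^d\frac{1}{|z+\alpha_a|^2}\leq\frac12.
    \end{equation*}
    Then $\E|\hchi(z)/\chi_\alpha(z)-1|^2\leq2V(z)$.
\end{theorem}

To prove this, we view $\hchi$ as an average of determinants whose rows come from different copies.
Fix an orthonormal basis. For a map $f:[d]\to[n]$, let $\bP^f$ be the matrix whose $a$-th row is the $a$-th row of $\bP_{f(a)}$,
and define $\bDelta^f$ in the same way.
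The submatrices $\bP^f_S$ and $\bDelta^f_S$ depend only on the restriction of $f$ to $S$.

\begin{lemma}[One row per copy]\label{lem:rows}
    In every orthonormal basis, $\hchi(z)$ is the average of $\det(zI+\rho+\bDelta^f)$ over all injective maps $f:[d]\to[n]$.
\end{lemma}
\begin{proof}
    Linearity in each row gives $\det(\bM_S)=\sum_{f:S\to[n]}\det(\bP^f_S)$.
    Any two rows of the rank-one matrix $\bP_i$ are linearly dependent, so only the injective maps contribute.
    Hence $\det(\bP^f_S)$ has average $\det(\bM_S)/\fall{|S|}$ over injective~$f$.
    Now expand the determinant of $zI+\rho+\bDelta^f=(z-1)I+\bP^f$ using~\eqref{eq:minors}, and take the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
    Apply Lemma~\ref{lem:rows} in an eigenbasis of $\rho$, and use \eqref{eq:minors} with $D=zI+\rho$.
    Writing each minor as a sum over the permutations $\pi$ of $S$, we get
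    \begin{equation*}
        \frac{\hchi(z)}{\chi_\alpha(z)}-1
        =\sum_{\emptyset\neq S\subseteq[d]}\ \sum_{\substack{f:S\to[n]\\ \text{injective}}}\ \sum_{\pi}\
        \frac{\sgn(\pi)}{\fall{|S|}}\cdot\prod_{a\in S}\frac{(\bDelta_{f(a)})_{a,\pi(a)}}{z+\alpha_a}.
    \end{equation*}
    Each monomial here uses at most one entry of each $\bDelta_i$.
    No monomial occurs twice, since the indices $(f(a),a,\pi(a))$ of its variables determine $S$, $f$, and $\pi$.
    A set $S$ of size $k$ contributes $\fall{k}\cdot k!$ monomials, so Lemma~\ref{lem:many-copies} gives
    \begin{equation*}
        \E\Big|\frac{\hchi(z)}{\chi_\alpha(z)}-1\Big|^2
        \leq\sum_{k=1}^d\frac{3^k}{\fall{k}}\cdot k!\sum_{|S|=k}\ \prod_{a\in S}\frac{1}{|z+\alpha_a|^2}
        \leq\sum_{k=1}^d\frac{3^k}{\fall{k}}\cdot\Big(\sum_{a=1}^d\frac{1}{|z+\alpha_a|^2}\Big)^k.
    \end{equation*}
    As $\fall{k}\geq(n/2)^k$ for $k\leq d$, this is at most $\sum_{k\geq1}V(z)^k\leq2V(z)$.
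\end{proof}

\section{Fitting a spectrum}\label{sec:fit}

The roots of $\hchi$ need not be real, so we look for a spectrum $\beta$ which makes $\hchi/\chi_\beta$ close to~$1$.
Define the \emph{angles} $\phi_a\in[0,\pi]$ and the \emph{Chebyshev moments} $c_j(\beta)$ of a spectrum $\beta$ by
\begin{equation*}
    \cos\phi_a=1-2\beta_a,\qquad c_j(\beta)=\sum_{a=1}^d\cos(j\phi_a).
\end{equation*}
We write $\theta_a$ for the angles of $\alpha$.
The substitution $z=(1-w)^2/(4w)$ gives
\begin{equation}\label{eq:factor}
    4w\cdot(z+\beta_a)=1-2w\cos\phi_a+w^2=(1-we^{\ii\phi_a})(1-we^{-\ii\phi_a}).
\end{equation}
Set $Q_\beta(w)=(4w)^d\cdot\chi_\beta(z)$ and $\hQ(w)=(4w)^d\cdot\hchi(z)$.
Both are polynomials in $w$ with constant term~$1$.
By \eqref{eq:factor}, $Q_\beta$ has no zeros in the open unit disk, and there
\begin{equation}\label{eq:log}
    Q_\beta(w)=\exp\Big(-2\sum_{j\geq1}\frac{c_j(\beta)}{j}\cdot w^j\Big).
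\end{equation}
For a function $G(w)=\sum_jG_jw^j$ analytic on a neighborhood of the disk $|w|\leq r$, let
\begin{equation*}
    \|G\|_r^2=\frac1{2\pi}\int_{-\pi}^\pi|G(re^{\ii t})|^2\diff t=\sum_{j\geq0}|G_j|^2r^{2j}.
\end{equation*}

\begin{definition}[Best fit]\label{def:fit}
    Given $0<\eta\leq1/2$, set $r=1-\eta$.
    The \emph{best fit at scale $\eta$} is the spectrum $\beta$ minimizing $\|\hQ/Q_\beta-1\|_r$, with ties broken lexicographically.
    It exists by compactness.
\end{definition}

\begin{theorem}[Moments of the best fit]\label{thm:fit}
    Let $n\geq10^5\cdot d/\eta^4$, and let $\halpha$ be the best fit at scale $\eta$.
    With probability at least $0.99$,
    \begin{equation*}
        \sum_{j\geq1}r^{4j}\cdot\frac{(c_j(\alpha)-c_j(\halpha))^2}{j^2}\leq\eta.
    \end{equation*}
\end{theorem}
\begin{proof}
    Write $\bF_\beta=\hQ/Q_\beta$. We first show that the true spectrum fits well.
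    On the circle $|w|=r$, the function $|1-we^{\pm\ii\theta_a}|^{-2}$ is at most $\eta^{-2}$,
    and its average is $\sum_{j\geq0}r^{2j}\leq\eta^{-1}$.
    So by \eqref{eq:factor}, on this circle
    \begin{equation}\label{eq:circle}
        |z+\alpha_a|^{-2}\ \text{ is at most }16\eta^{-4}\text{ and has average at most }16\eta^{-3}.
    \end{equation}
    The first bound gives $V(z)\leq1/2$, so Theorem~\ref{thm:variance} applies at every point of the circle.
    The second then gives $\E\|\bF_\alpha-1\|_r^2\leq192d/(n\eta^3)\leq\eta/400$.
    By Markov's inequality and the definition of $\halpha$, with probability at least $0.99$,
    \begin{equation*}
        \|\bF_{\halpha}-1\|_r\leq\|\bF_\alpha-1\|_r\leq\sqrt\eta/2.
    \end{equation*}

    Assume this holds, and let $F(w)=1+\sum_{j\geq1}F_jw^j$ be either of the two functions.
    For $|w|\leq r^2$, Cauchy--Schwarz gives
    \begin{equation*}
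        |F(w)-1|\leq\sum_{j\geq1}|F_j|r^j\cdot r^j\leq\|F-1\|_r\cdot\eta^{-1/2}\leq\frac12.
    \end{equation*}
    On this smaller disk, then, the principal logarithm of $F$ is analytic, vanishes at $0$, and satisfies $|\log F|\leq2|F-1|$.
    Hence $\|\log F\|_{r^2}\leq2\|F-1\|_{r^2}\leq\sqrt\eta$.
    Finally, $\bF_\alpha/\bF_{\halpha}=Q_{\halpha}/Q_\alpha$, so \eqref{eq:log} and the triangle inequality give
    \begin{equation*}
        4\sum_{j\geq1}r^{4j}\cdot\frac{(c_j(\alpha)-c_j(\halpha))^2}{j^2}
        =\|\log\bF_\alpha-\log\bF_{\halpha}\|_{r^2}^2\leq4\eta.\qedhere
    \end{equation*}
\end{proof}

\section{Moment matching}\label{sec:matching}

It remains to show that two spectra with similar Chebyshev moments are close.

\begin{theorem}[Chebyshev moment matching]\label{thm:matching}
    There is a universal constant $C\geq1$ such that, for all spectra $\alpha,\beta$ and all real $m\geq\sqrt d$,
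    \begin{equation*}
        \dtv{\alpha}{\beta}\leq C\cdot\Big(\frac{\sqrt d}{m}+\sum_{1\leq j\leq m}\frac{(c_j(\alpha)-c_j(\beta))^2}{j^2}\Big).
    \end{equation*}
\end{theorem}

The proof smooths the difference of the two counting functions at scale $1/m$.
The first term is the cost of smoothing, and the second is the size of the smoothed function.

\begin{proof}
    Let $\theta_a$ and $\phi_a$ be the angles of $\alpha$ and $\beta$.
    Let $h$ be the odd, $2\pi$-periodic function given on $(0,\pi)$ by
    \begin{equation*}
        h(t)=\sum_{a=1}^d\big(1[\theta_a>t]-1[\phi_a>t]\big).
    \end{equation*}
    Both lists of angles are sorted, so for each $t$ the nonzero summands share a sign.
    Integrating term by term,
    \begin{align}
        \int_{-\pi}^\pi|h(t)|\cdot|\sin t|\diff t&=2\sum_{a=1}^d|\cos\theta_a-\cos\phi_a|=8\cdot\dtv{\alpha}{\beta},\label{eq:tv}\\
        \int_{-\pi}^\pi h(t)\sin(jt)\diff t&=\frac2j\cdot(c_j(\beta)-c_j(\alpha)).\label{eq:fourier}
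    \end{align}

    Modulo $2\pi$, the function $h$ is a step function with a unit jump at each of the $4d$ points $\pm\theta_a,\pm\phi_a$, counted with multiplicity.
    For any real $s$, a jump at $x$ contributes to $h(t+s)-h(t)$ only for $t$ between $x-s$ and $x$, where $|\sin t|\leq|\sin x|+|s|$.
    Also, $\sum_a\sin\theta_a\leq2\sum_a\sqrt{\alpha_a}\leq2\sqrt d$, and likewise for the $\phi_a$. Therefore
    \begin{equation}\label{eq:shift}
        \int_{-\pi}^\pi|h(t+s)-h(t)|\cdot|\sin t|\diff t\leq8\sqrt d\cdot|s|+4d\cdot s^2.
    \end{equation}

    Let $\bxi$ be a real random variable with density proportional to $(\sin(x/4)/x)^4$.
    Its second moment is a finite constant.
    Its characteristic function is proportional to the fourfold convolution of the indicator of $[-\frac14,\frac14]$, and so vanishes outside $[-1,1]$.
    Set $g(t)=\E h(t+\bxi/m)$.
    The $j$-th Fourier coefficient of $g$ is that of $h$ multiplied by $\E e^{\ii j\bxi/m}$,
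    a factor which has modulus at most $1$ and is zero for $|j|>m$.
    By \eqref{eq:shift} with $m\geq\sqrt d$, and by Parseval's identity with \eqref{eq:fourier},
    \begin{equation}\label{eq:two-terms}
        \int_{-\pi}^\pi|h-g|\cdot|\sin t|\diff t=O\Big(\frac{\sqrt d}{m}\Big),
        \qquad
        \int_{-\pi}^\pi g^2\diff t\leq\frac4\pi\sum_{1\leq j\leq m}\frac{(c_j(\alpha)-c_j(\beta))^2}{j^2}.
    \end{equation}

    To finish, note that $|h|\leq2|h-g|+2g^2$ pointwise.
    Indeed, where $|g|\leq1/2$ we have $|h|\leq2|h-g|$ because $h$ is an integer, and elsewhere we have $|g|\leq2g^2$.
    Substituting this into \eqref{eq:tv} and applying \eqref{eq:two-terms} proves the theorem.
\end{proof}

\section{The spectrum learning algorithm}\label{sec:algorithm}

\begin{definition}[Spectrum learning algorithm]\label{def:algorithm}
    Given $d\geq2$ and $0<\eps\leq1$, let $C$ be the constant in Theorem~\ref{thm:matching} and set
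    \begin{equation*}
        m=\frac{2C\sqrt d}{\eps},\qquad\eta=\frac{\log d}{32m},\qquad n=\Big\lceil\frac{10^5\cdot d}{\eta^4}\Big\rceil.
    \end{equation*}
    \begin{enumerate}
        \item Apply the uniform POVM to each of $n$ copies of $\rho$.
        \item Compute the polynomial $\hchi$ (Definition~\ref{def:estimator}).
        \item Return the best fit $\halpha$ at scale $\eta$ (Definition~\ref{def:fit}).
    \end{enumerate}
\end{definition}

\begin{theorem}[Theorem~\ref{thm:main} restated]
    This algorithm makes unentangled measurements on $n=O(d^3/(\eps\log d)^4)$ copies,
    and $\dtv{\alpha}{\halpha}\leq\eps$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
    The bound on $n$ follows from the choice of $\eta$.
    Since $\eta\leq1/2$, we have $r\geq e^{-2\eta}$, and so $r^{-4m}\leq e^{8\eta m}=d^{1/4}$.
    By Theorem~\ref{thm:fit}, with probability at least $0.99$,
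    \begin{equation*}
        \sum_{1\leq j\leq m}\frac{(c_j(\alpha)-c_j(\halpha))^2}{j^2}\leq r^{-4m}\cdot\eta\leq\frac{d^{1/4}\log d}{32m}\leq\frac{\sqrt d}{m}.
    \end{equation*}
    Theorem~\ref{thm:matching} then gives $\dtv{\alpha}{\halpha}\leq2C\sqrt d/m=\eps$.
\end{proof}

\section{The small error regime}\label{sec:small-eps}

Bakshi, Singh, and Tan~\cite{BST26} also prove a bound of $O(d^3/(\eps\log d)^2)$, which is better when $\eps<1/\log d$.
Their idea is to map the eigenvalues into the interior of $[-1,1]$.
The same idea works here, so the whole of their unentangled result can be obtained without bucketing.

\begin{theorem}[Small error]
    Theorem~\ref{thm:main} also holds with $n=O(d^3/(\eps\log d)^2)$.
\end{theorem}
\begin{proof}
    Redefine the angles by $\cos\phi_a=-\beta_a/2$, so that $\phi_a\in[\pi/2,2\pi/3]$.
    Substitute $z=w+1/w$, and replace the factor $4w$ by $w$ in \eqref{eq:factor} and in the definitions of $Q_\beta$ and $\hQ$.
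    Then \eqref{eq:factor} and \eqref{eq:log} still hold, and $\hQ(0)=1$.
    The two points $e^{\pm\ii\theta_a}$ are now at least $\sqrt3$ apart, so one of them is at least $\sqrt3/2$ away from~$w$.
    Thus, for $|w|=r$,
    \begin{equation*}
        |z+\alpha_a|^{-2}\leq\tfrac43\cdot\big(|1-we^{\ii\theta_a}|^{-2}+|1-we^{-\ii\theta_a}|^{-2}\big).
    \end{equation*}
    The two bounds in \eqref{eq:circle} improve to $3\eta^{-2}$ and $3\eta^{-1}$,
    so the proof of Theorem~\ref{thm:fit} goes through with $n=\lceil10^5\cdot d/\eta^2\rceil$.
    In the proof of Theorem~\ref{thm:matching}, the integral in \eqref{eq:tv} now equals $2\cdot\dtv{\alpha}{\beta}$,
    and we bound the integral in \eqref{eq:shift} by $4d|s|$, using $|\sin t|\leq1$.
    That theorem therefore holds with $d/m$ in place of $\sqrt d/m$, for some universal constant $C'\geq1$.
    Taking $m=2C'd/\eps$ and $\eta=\log(d)/(32m)$, the calculation in Section~\ref{sec:algorithm} gives
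    $\dtv{\alpha}{\halpha}\leq C'(d+\sqrt d)/m\leq\eps$ with probability at least $0.99$.
\end{proof}

\begin{thebibliography}{MMRS24}

\bibitem[BCG22]{BCG22}
Charles Bordenave, Djalil Chafa\"i, and David Garc\'ia-Zelada.
Convergence of the spectral radius of a random matrix through its characteristic polynomial.
\emph{Probability Theory and Related Fields}, 182, 2022.

\bibitem[BST26]{BST26}
Ainesh Bakshi, Apoorv Vikram Singh, and Xinyu Tan.
Optimal spectrum estimation.
arXiv:2609.30171, 2026.

\bibitem[CGW26]{CGW26}
Ziyun Chen, Minbo Gao, and Qisheng Wang.
Optimal von Neumann entropy estimation.
arXiv:2608.11151, 2026.

\bibitem[CHL+23]{CHL23}
Sitan Chen, Brice Huang, Jerry Li, Allen Liu, and Mark Sellke.
When does adaptivity help for quantum state learning?
In \emph{FOCS}, 2023.

\bibitem[GKKT20]{GKKT20}
Madalin Gu\c{t}\u{a}, Jonas Kahn, Richard Kueng, and Joel Tropp.
Fast state tomography with optimal error bounds.
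\emph{Journal of Physics A}, 53(20):204001, 2020.

\bibitem[Har13]{Har13}
Aram Harrow.
The church of the symmetric subspace.
arXiv:1308.6595, 2013.

\bibitem[HJW18]{HJW18}
Yanjun Han, Jiantao Jiao, and Tsachy Weissman.
Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance.
In \emph{COLT}, 2018.

\bibitem[HKP20]{HKP20}
Hsin-Yuan Huang, Richard Kueng, and John Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem[Hoe48]{Hoe48}
Wassily Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[MMRS24]{MMRS24}
Cameron Musco, Christopher Musco, Lucas Rosenblatt, and Apoorv Vikram Singh.
Sharper bounds for Chebyshev moment matching, with applications.
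arXiv:2408.12385, 2024.

\bibitem[MSS15]{MSS15}
Adam Marcus, Daniel Spielman, and Nikhil Srivastava.
Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1):327--350, 2015.

\bibitem[PTTW25]{PTTW25}
Angelos Pelecanos, Xinyu Tan, Ewin Tang, and John Wright.
Beating full state tomography for unentangled spectrum estimation.
arXiv:2504.02785, 2025.

\bibitem[Wri16]{Wri16}
John Wright.
\emph{How to learn a quantum state}.
PhD thesis, Carnegie Mellon University, 2016.

\end{thebibliography}

\end{document}
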